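\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\out}{{\rm out}}
\newcommand{\bd}{{\rm bd}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On an Entropy Condition at Junction Points\\ in Problems with a State Constraint\\ and Vanishing Control Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an optimal control problem with a scalar state constraint, free endpoints and a convex compact control set. We ask which of its local minima survive when the control is given a small inertia, i.e., when its speed is bounded by a quantity of order $1/\e$. Every limit of extremals of the inertial problems (with controls converging in $L^1$ and endpoints off the state boundary) satisfies the stationarity conditions for extended weak minimality, including the energy conservation law. It also satisfies one more condition at each jump of the control, an analogue of Oleinik's entropy condition for shock waves.

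Conversely, take a well-posed extended weak minimum with one boundary subarc of order one, nontangential junctions and a strengthened Legendre type condition. If the entropy condition holds strictly, this process is a limit of strong minima of inertial problems, although it may itself violate the maximum principle. For a vector control this is true for a suitable speed bound, but not for all of them. For a scalar control it is true for every speed bound. If, in the scalar case, only one control value is tangent to the boundary at each junction, then the atoms of the state constraint multiplier are limits of atoms in the inertial problems.
\end{abstract}

\section{Introduction}

The multiplier of a state constraint is a measure \cite{DM65}, and one often needs to know whether it has atoms. If the constraint has order one and the trajectory reaches the boundary with a nonzero speed, the maximum principle rules out an atom at the junction point. For constraints of order two, atoms are common (see \cite{HSV,M77}).

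A.V.~Dmitruk and I.A.~Samylovskiy \cite{DS} studied a trajectory with one boundary subarc under the assumption of \emph{extended weak minimality}, which allows uniformly small variations of the control and small shifts of its jumps. Their stationarity conditions contain the energy conservation law but not the maximum condition, and they exhibited a stationary trajectory whose measure has atoms. The value of such conditions was then disputed \cite{Kar,DS2}. The reply \cite{DS2} asserts that an extended weak minimum cannot have atoms. It can (see Sec.~\ref{s:ex}), but it then violates the maximum principle, so one may doubt that such a minimum and its atoms mean anything.

There is a simple way to test this. A real control cannot jump. If its speed is bounded by $1/\e$, the control becomes a state variable, and the order of the state constraint rises from one to two. \emph{Which processes of the original problem are limits, as $\e\to0$, of strong minima of these inertial problems, and what happens to the atoms?}

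In this paper we show that the limits obey the stationarity conditions of \cite{DS} and one further condition. Roughly speaking, the two values of the control at a jump must be connected inside the set where the Pontryagin function does not exceed the energy level. We call this the entropy condition. For the class of trajectories studied in \cite{DS} we also prove a converse, assuming a well-posed extended weak minimum, a Legendre type condition, and the strict form of the entropy condition. For a vector control the speed bound has to be chosen suitably. Neither positivity of the second variation nor strict complementarity is needed. The results are collected in Theorem~\ref{t:final}.

The closest earlier work known to us belongs to the theory of phase transitions, where a small gradient term selects among discontinuous states \cite{CGS,Mod}. The cost of a jump is there the length of a weighted geodesic \cite{FT}. R.V.~Kohn and P.~Sternberg \cite{KS} showed that isolated $L^1$-local minimizers of the limit problem are limits of local minimizers. We borrow their scheme of minimizing over a closed set and proving that the minimizer is interior. Their theorem does not apply here, because a process with an atom violates the maximum condition on a whole interval and so is not an $L^1$-local minimum. Moreover, the state constraint makes the cost of a jump a nonlocal functional of the transition path. Singular perturbation results on the convergence of optimal values (see \cite{DZ}) do not detect such processes, and conditions at control jumps that are derived from the maximum principle \cite{MO} need not hold for them. Two other devices in our proofs are known: the separation of large and small control variations \cite{MO,BDP}, and Skorokhod's reflection \cite{Sk}.

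\section{Problem Statement}

On a fixed interval $[0,T]$, we consider the problem of \cite{DS}:
\[
\mbox{\textbf{Problem A:}}\quad
\begin{cases}
\dot z=f(z,x,u),\qquad J(y(0),y(T))\to\min,\\
\dot x=g(z,x,u),\qquad u(t)\in U,\qquad x(t)\ge0.
\end{cases}
\]
Here $y=(z,x)\in\R^n\times\R$, and $U=\{u\in\R^m:\varphi_l(u)\le0\}$ is a compact set given by finitely many convex functions which are all negative at some point. All the data are infinitely differentiable. A \emph{process} is a pair $w=(y,u)$ that solves the differential equations with a measurable control $u(t)\in U$. It is \emph{admissible} if $x\ge0$. We write $J(w)$ for its cost and set
\[
F=(f,g),\qquad H(\psi,y,u)=\psi F(y,u),\qquad e=(0,\dots,0,1),
\]
where $\psi=(\psi_z,\psi_x)$ and $e$ are row vectors. The uniform norm is $\|\cdot\|$, and the $L^1$ norm is $\|\cdot\|_1$. Only processes with $x(0)>0$ and $x(T)>0$ will be considered.

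\begin{definition}
An admissible process is \emph{stationary} if there exist a number $\alpha_0\ge0$, a measure $\mu\ge0$ concentrated on $\{t:x(t)=0\}$ with $\alpha_0+\mu([0,T])>0$, a function $\psi$ of bounded variation, and a constant $c$ such that
\begin{gather}
-d\psi=\psi F_y\,dt+e\,d\mu,\qquad \psi(0)=\alpha_0J_{y(0)},\qquad \psi(T)=-\alpha_0J_{y(T)},\label{adj}\\
H_u(\psi,y,u)(v-u)\le0\quad\mbox{for all }v\in U,\mbox{ a.e. on }[0,T],\label{stat}\\
H(\psi,y,u)=c\quad\mbox{a.e. on }[0,T].\label{energy}
\end{gather}
\end{definition}

\section{The Reference Trajectory}\label{s:ref}

The reference process $w^0=(y^0,u^0)$ is of the type studied in \cite{DS}. There are times $0<t_1<t_2<T$ such that $x^0=0$ on the boundary subarc $\Delta_2=[t_1,t_2]$ and $x^0>0$ elsewhere. We call $\Delta_1=[0,t_1]$ and $\Delta_3=[t_2,T]$ the outer subarcs. We assume that $u^0$ is Lipschitz continuous on each $\Delta_j$, with one-sided values at the ends, and that
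\[
u^0(t)\in\operatorname{int}U,\qquad g_u(y^0(t),u^0(t))\ne0\qquad\mbox{on }\Delta_2 .
\]
The junctions are nontangential:
\begin{equation}\label{trans}
\dot x^0(t_1-0)<0,\qquad \dot x^0(t_2+0)>0.
\end{equation}
Finally, $w^0$ is assumed to be stationary.

\begin{lemma}\label{l:unique}
One has $\alpha_0>0$, and the multipliers with $\alpha_0=1$ are unique. The function $\psi$ is Lipschitz continuous on each $\Delta_j$. The measure $\mu$ consists of a bounded density $\nu\ge0$ on $\Delta_2$ and atoms $a_1,a_2\ge0$ at $t_1,t_2$.
\end{lemma}

\begin{proof}
On the outer subarcs, \eqref{adj} determines $\psi$ from $\alpha_0$. On $\Delta_2$ we have $H_u=0$, whence $\psi_x=-\psi_zf_ug_u^\top/|g_u|^2$. Thus the continuous function $\psi_z$ solves a linear homogeneous equation there. So $\psi$, and then $\mu$, are determined by $\alpha_0$ and depend on it linearly. All the assertions follow.
\end{proof}

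From now on, the multipliers of $w^0$ are taken with $\alpha_0=1$.

\section{The Type of Minimum}\label{s:min}

Given $\e_0>0$, let $\mathcal N$ be the set of admissible processes $w$ for which there is a Lipschitz bijection $\sigma$ of $[0,T]$ such that
\[
|\sigma(t)-t|,\quad |\dot\sigma(t)-1|,\quad |y(t)-y^0(\sigma(t))|,\quad |u(t)-u^0(\sigma(t))|
\]
are less than $\e_0$ almost everywhere.

\begin{definition}
The process $w^0$ is an \emph{extended weak minimum} if, for some $\e_0$, it minimizes $J$ on $\mathcal N$. The minimum is \emph{well-posed} if, in addition, $w_k\in\mathcal N$ and $J(w_k)\to J(w^0)$ imply $\|y_k-y^0\|\to0$.
\end{definition}

An extended weak minimum of the above type is automatically stationary \cite[Theorem 9.1]{DS}. It is well-posed whenever the cost grows on $\mathcal N$ at least like some power of $\|y-y^0\|$.

For the sufficiency results we also need the following.

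\medskip\noindent
\textbf{Assumption L.} There is $\kappa>0$ such that, for each $j$, all $t\in\Delta_j$ and all $u\in U$ with $|u-u^0(t)|\le\kappa$,
\[
c-H(\psi(t),y^0(t),u)\ge\kappa\,|u-u^0(t)|^2 .
\]
On $\Delta_2$ this is the strengthened Legendre condition. On the outer subarcs it also covers bang controls with a nonvanishing switching function.

\section{Passage from Problem A to a Problem with Inertial Control}

Let $\lambda(t,u)$ be a smooth positive function, which we call a \emph{rate function}. The simplest one is $\lambda\equiv1$. \textbf{Problem A$_\e$} is problem A with the additional requirement that $u$ be Lipschitz continuous and
\[
|\dot u(t)|\le\lambda(t,u(t))/\e .
\]
Equivalently, $u$ is a state variable with free endpoints, and $\dot u=\lambda v/\e$ with a new control $|v|\le1$. A \emph{strong minimum} in problem A$_\e$ is, as usual, a local minimum with respect to the uniform norm of the state $(y,u)$.

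We write $w_k\to w$ if $\|y_k-y\|+\|u_k-u\|_1\to0$.

\begin{definition}
The process $w^0$ is \emph{realizable} with the rate function $\lambda$ if, for all small $\e$, problem A$_\e$ has a strong minimum $w_\e$ such that $w_\e\to w^0$ as $\e\to0$.
\end{definition}

An admissible process of problem A$_\e$ is called an \emph{extremal} if it satisfies the maximum principle in the following form. There exist $\alpha_0\ge0$, a measure $\mu\ge0$ concentrated on $\{x=0\}$, and measures $\eta_l\ge0$ concentrated on $\{\varphi_l(u)=0\}$, not all zero. There also exist functions $\psi,p$ of bounded variation and a Lipschitz function $c(t)$. With the notation $q=\lambda|p|/\e$ and $d\eta=\sum\varphi_l'(u)\,d\eta_l$, they satisfy \eqref{adj} and
\begin{gather}
-dp=(H_u+q\lambda_u/\lambda)\,dt-d\eta,\qquad p(0-0)=p(T+0)=0,\label{adjp}\\
p\,\dot u=q,\qquad H+q=c(t),\qquad \dot c=q\lambda_t/\lambda\qquad\mbox{a.e.}\label{maxp}
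\end{gather}
Every strong minimum is an extremal. This is the maximum principle with state constraints \cite{DM65}, \cite[Ch.~9]{V}, applied after the usual change of time that makes $t$ a state variable.

\begin{lemma}
For any extremal, $\alpha_0+\mu([0,T])>0$. For any Lipschitz function $\bar u:[0,T]\to U$,
\begin{equation}\label{test}
\int_0^Tp\,(\dot u-\dot{\bar u})\,dt\le\int_0^T(H_u+q\lambda_u/\lambda)(u-\bar u)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By convexity, $\varphi_l'(u)(u-\bar u)\ge-\varphi_l(\bar u)\ge0$ on the support of $\eta_l$. Integration by parts and \eqref{adjp} then give \eqref{test}.

Suppose that $\alpha_0=0$ and $\mu=0$. Then $\psi=0$, $q=c(t)$ and $\dot c=c\lambda_t/\lambda$. The vector $p(0+0)=\eta(\{0\})$ is an outer normal to $U$ at $u(0)$. If it were nonzero, the relation $\dot u=\lambda p^\top/(\e|p|)$ would take $u$ out of $U$. Hence $c(0)=0$, so $p=0$ and $\eta=0$. Taking a constant $\bar u$ with all $\varphi_l(\bar u)<0$ in the convexity inequality, we see that all $\eta_l$ vanish, a contradiction.
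\end{proof}

\section{Stationarity Conditions in the Limit}

In this section the limit process is arbitrary. Its control is only measurable, and nothing is assumed about its contact set, except that it contains neither $0$ nor $T$.

\begin{theorem}\label{t:limit}
Let $w_k$ be extremals of problems A$_{\e_k}$, where $\e_k\to0$ and $w_k\to w$, with $x(0),x(T)>0$. Then $w$ is stationary in problem A. Its multipliers can be chosen so that, at each $t_*\in(0,T)$ where $u$ has one-sided limits, these limits lie in one connected component of the set
\begin{equation}\label{sublevel}
\Bigl\{v\in U:\ \min_\pm H(\psi(t_*\pm0),y(t_*),v)\le c\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Normalize the multipliers by $\alpha_{0k}+\mu_k([0,T])=1$, and take $\psi_k$ right continuous. By Gronwall's lemma the $\psi_k$ are uniformly bounded, so the functions $\psi_k(t)+e\mu_k([0,t])$ are uniformly Lipschitz. Pass to a subsequence along which these functions converge uniformly, $\alpha_{0k}\to\alpha_0$, and $\mu_k\to\mu$ weakly. Then $\alpha_0+\mu([0,T])=1$, and $\mu$ is concentrated on $\{x=0\}$. Outside the atoms of $\mu$, the $\psi_k$ converge to a solution $\psi$ of \eqref{adj}.

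Let us show that $Q_k=\int_0^Tq_k\,dt$ tends to zero. In \eqref{maxp} the function $H$ is uniformly bounded, and the oscillation of $c_k$ is at most $CQ_k$. Hence $q_k\le C(1+Q_k)$ a.e. Since $p_k\dot u_k=q_k$ and $|p_k|\le C\e_kq_k$, inequality \eqref{test} gives
\begin{equation}\label{Q}
\bigl(1-C\e_k\|\dot{\bar u}\|\bigr)Q_k\le\int_0^TH_u(\psi_k,y_k,u_k)(u_k-\bar u)\,dt+C\int_0^Tq_k|u_k-\bar u|\,dt .
\end{equation}
The right hand side is at most $C_1(1+Q_k)\|u_k-\bar u\|_1$, where $C_1$ does not depend on $\bar u$. So, if $C_1\|u-\bar u\|_1<1/2$, then $\limsup Q_k\le2C_1\|u-\bar u\|_1$. As $U$ is convex, $u$ can be approximated in $L^1$ by Lipschitz functions with values in $U$. Thus $Q_k\to0$.

Now the limit of \eqref{Q} is $\int H_u(\psi,y,u)(u-\bar u)\,dt\ge0$. By density this holds for all measurable $\bar u(t)\in U$, which is \eqref{stat}. Along a further subsequence, $c_k(t)$ converges uniformly to a constant $c$, and the limit of $H+q_k=c_k$ is \eqref{energy}.

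It remains to consider a point $t_*$. Since $q_k\ge0$ and $u_k$ is continuous,
\begin{equation}\label{below}
H(\psi_k(t),y_k(t),u_k(t))\le c_k(t)\qquad\mbox{for all }t<T .
\end{equation}
By the $L^1$ convergence, there are $t_k'<t_*<t_k''$ tending to $t_*$ such that $u_k(t_k')\to u(t_*-0)$ and $u_k(t_k'')\to u(t_*+0)$. A subsequence of the sets $u_k([t_k',t_k''])$ converges in the Hausdorff metric to a connected compact set $Z$, which contains both one-sided limits.

Any $v\in Z$ is a limit of $u_k(\tau_k)$ with $\tau_k\to t_*$. The limit points of $\mu_k([0,\tau_k])$ lie between $\mu([0,t_*))$ and $\mu([0,t_*])$. Hence the limit points of $\psi_k(\tau_k)$ lie on the segment with ends $\psi(t_*\pm0)$. Since $H$ is linear in $\psi$, \eqref{below} shows that $v$ belongs to the set \eqref{sublevel}.
\end{proof}

The energy conservation law is what distinguishes the conditions for extended weak minimality from those for classical weak minimality. Thus a classical weak minimum that violates it is never a limit of inertial extremals.

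\section{The Entropy Condition at Junction Points}

We return to $w^0$. At a junction point $t_i$, let $u_i^\out,\psi_i^\out$ be the limits of $u^0,\psi$ from the outer subarc, and $u_i^\bd,\psi_i^\bd$ their limits from the boundary subarc. Set
\begin{gather*}
W_i^\out(u)=c-H(\psi_i^\out,y^0(t_i),u),\qquad W_i^\bd(u)=c-H(\psi_i^\bd,y^0(t_i),u),\\
G_1(u)=g(y^0(t_1),u),\qquad G_2(u)=-g(y^0(t_2),u).
\end{gather*}
With these signs, the two junctions are interchanged by time reversal. We have $G_i(u_i^\out)<0=G_i(u_i^\bd)$ and $W_i^\out(u_i^\out)=W_i^\bd(u_i^\bd)=0$. The jump of $\psi$ in \eqref{adj} gives
\begin{equation}\label{WW}
W_i^\bd=W_i^\out+a_iG_i .
\end{equation}
In particular, if $a_i>0$, then $W_i^\bd(u_i^\out)<0$, so the maximum condition fails on $\Delta_2$ near $t_i$.

\begin{definition}
The \emph{entropy condition} holds at $t_i$ if $u_i^\out$ and $u_i^\bd$ lie in one connected component of the set
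\begin{equation}\label{Eset}
\{u\in U:\ W_i^\out(u)\ge0,\ \ G_i(u)\le0\}.
\end{equation}
It holds \emph{strictly} if they are the ends of a smooth embedded arc in $U$ at whose inner points both inequalities are strict.
\end{definition}

Let $\Gamma_i=\{u\in U:G_i(u)=0\}$ be the set of controls tangent to the boundary.

\medskip\noindent
\textbf{Assumption G.} For $i=1,2$, the set $\Gamma_i$ is connected, and $W_i^\bd\ge0$ on it.
\medskip

The inequality is R.V.~Gamkrelidze's maximum condition \cite{Pont}, which involves the tangent controls only. For $m=1$, Assumption G just says that $\Gamma_i=\{u_i^\bd\}$. This is the case if $g$ is strictly monotone in $u$.

\begin{lemma}\label{l:nec}
Let $w^0$ be a limit of extremals of problems A$_{\e_k}$, $\e_k\to0$. Then the component of the set \eqref{Eset} that contains $u_i^\out$ meets $\Gamma_i$. Under Assumption G, the entropy condition holds at both junctions.
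\end{lemma}

\begin{proof}
By Theorem \ref{t:limit} and Lemma \ref{l:unique}, there is a connected compact set $Z\subset U$ containing $u_i^\out$ and $u_i^\bd$ on which $\max(W_i^\out,W_i^\bd)\ge0$. By \eqref{WW}, its part $Z'=Z\cap\{G_i\le0\}$ lies in the set \eqref{Eset}. If $Z'=Z$, we are done. Otherwise, every component of the proper closed subset $Z'$ of the continuum $Z$ meets the boundary of $Z'$ in $Z$, and this boundary lies in $\Gamma_i$. Under Assumption G, $\Gamma_i$ is a connected subset of \eqref{Eset} containing $u_i^\bd$.
\end{proof}

\begin{remark}
Let $m=1$ and $g_u>0$. The entropy condition says that the plane curve $u\mapsto(g,\psi_zf)$, taken at the junction for $u$ between $u_i^\out$ and $u_i^\bd$, lies on or below its chord. If $\psi_zf$ is viewed as a flux and $g$ as the conserved quantity, this is Oleinik's condition \cite{Ol}, whence the name. The energy conservation law says that the slope of the chord is $-\psi_x^\out$, which is the Rankine--Hugoniot relation. The inequality $a_i\ge0$ compares this slope with that of the tangent at $u_i^\bd$, as in Lax's condition. It follows from the entropy condition, since $W_i^\out=-a_iG_i+O(|u-u_i^\bd|^2)$.
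\end{remark}

\section{Transition Layers}\label{s:layers}

Assumption L is in force in Secs.~\ref{s:layers}--\ref{s:exist}. In this section we fix a junction $t_i$, drop the index $i$, and write $\lambda(u)=\lambda(t_i,u)$.

A \emph{layer} is a Lipschitz curve $\gamma:[0,L]\to U$, with any $L>0$, that goes from $u^\out$ to $u^\bd$ and satisfies $|\gamma'|\le\lambda(\gamma)$. Its \emph{cost} is
\begin{equation}\label{E}
\begin{aligned}
E(\gamma)&=\max_{0\le\tau\le L}\Bigl(\int_0^\tau W^\out(\gamma)+\int_\tau^LW^\bd(\gamma)\Bigr)\\
&=\int_0^LW^\out(\gamma)+a\max_{0\le\tau\le L}\int_\tau^LG(\gamma).
\end{aligned}
\end{equation}
The last term is the price, charged by the atom, of keeping $x\ge0$ during the transition. A layer \emph{passes through} a pair of sets $(X,Y)$ if $\gamma([0,\tau])\subset X$ and $\gamma([\tau,L])\subset Y$ for some $\tau$, called a splitting point.

\begin{definition}
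A \emph{channel} is a pair of relatively open subsets $X\ni u^\out$ and $Y\ni u^\bd$ of $U$ such that
\[
G<0\ \mbox{ on }\overline X,\qquad W^\out>0\ \mbox{ on }\overline X\setminus\{u^\out\},\qquad W^\bd>0\ \mbox{ on }\overline Y\setminus\{u^\bd\}.
\]
Its cost $\Sigma$ is the infimum of $E$ over the layers passing through $(\overline X,\overline Y)$. The channel is \emph{stable} if such layers exist and, for some $\beta>0$, all those with $E<\Sigma+\beta$ pass through $(X,Y)$.
\end{definition}

Let $\gamma$ pass through $(\overline X,\overline Y)$, and let $\tau_*$ be the first zero of $G(\gamma)$. It comes after the splitting point. Put $V=W^\out(\gamma)$ before $\tau_*$ and $V=W^\bd(\gamma)$ after it. By \eqref{E} and \eqref{WW},
\begin{equation}\label{V}
E(\gamma)\ge\int_0^LV\,d\tau,\qquad V\ge W^\bd(\gamma).
\end{equation}
Before the splitting point we have $\gamma\in\overline X$ and $V=W^\out(\gamma)$, and after it $\gamma\in\overline Y$. Hence $V\ge0$, and $V$ has a positive lower bound while $\gamma$ is outside fixed neighborhoods of $u^\out$ and $u^\bd$.

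\begin{lemma}\label{l:scalar}
Let $m=1$ and let the entropy condition hold strictly. Then for every $\lambda$ there is a stable channel of cost
\[
\Sigma=\Bigl|\int_{u^\out}^{u^\bd}\frac{W^\out(u)}{\lambda(u)}\,du\Bigr| .
\]
\end{lemma}

\begin{proof}
Let, say, $u^\out<u^\bd$. For small $r>0$, the sets $X=U\cap(u^\out-r,u^\bd-r)$ and $Y=(u^\bd-2r,u^\bd+2r)$ form a channel. The monotone layer run at full speed has the stated cost. Any layer through $(\overline X,\overline Y)$ has $\gamma(\tau_*)=u^\bd$, so its upward motion before $\tau_*$ already contributes at least this amount to \eqref{V}.

If such a layer does not pass through $(X,Y)$, then it reaches $u^\out-r$, or reaches $u^\bd+2r$, or returns to $u^\bd-2r$ after reaching $u^\bd-r$. In each case it moves downward across a fixed interval on which $V$ has a positive lower bound. This adds a fixed positive amount to \eqref{V}.
\end{proof}

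\begin{lemma}\label{l:vector}
Let $m$ be arbitrary and let the entropy condition hold strictly. Then there is a smooth function $\lambda(u)>0$ for which a stable channel exists.
\end{lemma}

\begin{proof}
Let $N_h$ be the open $h$-neighborhood of the given arc. Extend the arc slightly beyond its ends, and let $\pi(u)$ be the arclength coordinate, measured from $u^\out$, of its point nearest to $u$. For small $h$ the function $\pi$ is smooth on $N_{2h}$, and $|\nabla\pi|=1+O(h)$.

By Assumption L, there is an inner point $v$ of the arc such that $W^\bd>0$ from $v$ onward, except at $u^\bd$. Put $\pi_0=\pi(v)$, $P=W^\out(v)$ and $R=W^\bd(v)>0$. Take $\pi_1>\pi_0$ close to $\pi_0$, and then a small $h$. The sets
\[
X=U\cap N_h\cap\{\pi<\pi_1\},\qquad Y=U\cap N_h\cap\{\pi>\pi_0\}
\]
form a channel. Call $N_h\cap\{\pi_0\le\pi\le\pi_1\}$ the gate. We may assume that on the gate
\[
W^\out\le P+R/8,\qquad W^\out/|\nabla\pi|\ge P-R/8,\qquad W^\bd/|\nabla\pi|\ge7R/8 .
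\]

Let $\chi\ge0$ be a smooth function with support in $(\pi_0,\pi_1)$ and integral $1$. Let $\chi_1\ge0$ be a smooth function that is $0$ on the arc and $1$ outside $N_{h/2}$. Choose $\lambda$ so that
\[
1/\lambda=1+K\chi(\pi)+K_1\chi_1\qquad\mbox{on }\overline N_h .
\]
The arc itself, run at full speed, shows that $\Sigma\le K(P+R/8)+C_0$, where $C_0$ does not depend on $K$ or $K_1$.

Let a layer pass through $(\overline X,\overline Y)$ but not through $(X,Y)$. If it stays in $N_h$, then its first visit to $\{\pi=\pi_1\}$ precedes its last visit to $\{\pi=\pi_0\}$. So it crosses the gate at least three times, the first time before $\tau_*$. By \eqref{V}, its cost is at least $K(P-R/8+14R/8)$, which exceeds $\Sigma+1$ for large $K$. Fix such a $K$. If the layer reaches $\partial N_h$, then by \eqref{V} its cost is at least a fixed positive multiple of $K_1$. This exceeds $\Sigma+1$ for large $K_1$.
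\end{proof}

\section{Estimates of the Cost}

In this section and the next, we fix a rate function and stable channels $(X_i,Y_i)$ of costs $\Sigma_i$, $i=1,2$. The letter $C$ denotes constants that depend only on these data, the problem and $w^0$.

\subsection{The Comparison Class and the Increment Formula}

Restrict $y^0,u^0,\psi$ to $\Delta_j$ and extend them to $[0,T]$ by their values at the ends of $\Delta_j$. Denote the resulting Lipschitz functions by $y_j^0,u_j^0,\psi_j^0$, and put $W_j(t,u)=c-H(\psi_j^0(t),y_j^0(t),u)$. For small $r>0$, and then small $\ell>0$, define relatively open subsets of $[0,T]\times U$:
\begin{align*}
\mathcal O_1&=\{|u-u_1^0(t)|<r\}\cup\{|t-t_1|<\ell,\ u\in X_1\},\\
\mathcal O_2&=\{|u-u_2^0(t)|<r\}\cup\{|t-t_1|<\ell,\ u\in Y_1\}\cup\{|t-t_2|<\ell,\ u\in Y_2\},\\
\mathcal O_3&=\{|u-u_3^0(t)|<r\}\cup\{|t-t_2|<\ell,\ u\in X_2\}.
\end{align*}
We take $r$ so small that $X_i$ and $Y_i$ contain the $2r$-neighborhoods in $U$ of $u_i^\out$ and $u_i^\bd$. Then, at times closer than $\ell$ to an adjacent junction, the sections of $\mathcal O_j$ and $\overline{\mathcal O}_j$ are exactly the corresponding set of the channel and its closure. Assumption L and compactness give
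\begin{equation}\label{coerc}
|u-u_j^0(t)|^2\le C\,W_j(t,u)\qquad\mbox{on }\overline{\mathcal O}_j .
\end{equation}

For $s=(s_1,s_2)$ near $(t_1,t_2)$, put $I_1=[0,s_1]$, $I_2=[s_1,s_2]$, $I_3=[s_2,T]$. Let $W(t,u)=W_j(t,u)$ for $t\in I_j$. Let $\mu_s$ be the measure with density $\nu$ on $I_2\cap\Delta_2$ and atoms $a_i$ at $s_i$.

\begin{definition}
For $\delta<\ell$, the class $\K_\delta$ consists of the pairs $(w,s)$ such that $w$ is admissible in problem A, $\|y-y^0\|\le\delta$, $|s_i-t_i|\le\delta$, and $(t,u(t))\in\overline{\mathcal O}_j$ a.e. on $I_j$.
\end{definition}

\begin{lemma}\label{l:incr}
Let $w,\wt w$ be processes and let $\omega=\|y-y^0\|+\|\wt y-y^0\|+\sum|s_i-t_i|$ be small. Then
\begin{equation}\label{incr}
J(w)-J(\wt w)=\int_0^T\bigl(W(t,u)-W(t,\wt u)\bigr)dt+\int(x-\wt x)\,d\mu_s+\mathcal R,
\end{equation}
where $|\mathcal R|\le C\omega\|u-\wt u\|_1+C(\omega+\|u-u^0\|_1)\|y-\wt y\|$.
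\end{lemma}

\begin{proof}
Let $\psi_s=\psi_j^0$ on $I_j$, and $D=y-\wt y$. By \eqref{adj} and Lemma \ref{l:unique}, the measure $d\psi_s+\psi_sF_y(y^0,u^0)\,dt+e\,d\mu_s$ has total variation at most $C\omega$. So, up to $O(\omega\|D\|)$, the left hand side of \eqref{incr} equals $\psi(0)D(0)-\psi(T)D(T)$, and this in turn equals
\[
\int_0^T\psi_s\bigl(F(\wt y,\wt u)-F(y,u)+F_y(y^0,u^0)D\bigr)dt+\int(x-\wt x)\,d\mu_s .
\]
It remains to use the relations
\begin{gather*}
F(y,u)-F(\wt y,u)=F_y(y^0,u^0)D+O\bigl((\omega+|u-u^0|)|D|\bigr),\\
\psi_s\bigl(F(\wt y,\wt u)-F(\wt y,u)\bigr)=W(t,u)-W(t,\wt u)+O(\omega|u-\wt u|).\qedhere
\end{gather*}
\end{proof}

For $(w,s)\in\K_\delta$, put $d(t)=|u(t)-u_j^0(t)|$ on $I_j$. Taking $\wt w=w^0$ in \eqref{incr}, we get $J(w)-J(w^0)\ge\int W(t,u)\,dt-C\delta$. In view of \eqref{coerc},
\begin{equation}\label{L1}
J(w)\le J(w^0)+\delta\quad\Longrightarrow\quad\|d\|_1+\|u-u^0\|_1\le C\sqrt\delta .
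\end{equation}

Near the boundary subarc we will correct the control in the direction
\[
\xi(t)=\bigl(\partial_{uu}W_2(t,u_2^0(t))\bigr)^{-1}g_u(y_2^0(t),u_2^0(t))^\top .
\]
By Assumption L, $g_u\xi$ has a positive lower bound along $(y_2^0,u_2^0)$. Hence, for $(y,u,b)$ near $(y_2^0(t),u_2^0(t),0)$, the equation $g(y,u+\theta\xi(t))=b$ has a unique small solution $\theta=\Theta(t,y,u,b)$. The function $\Theta$ is Lipschitz continuous.

\subsection{The Upper Estimate}

\begin{lemma}\label{l:upper}
For fixed $\delta$, the infimum of $J$ over the elements of $\K_\delta$ admissible in problem A$_\e$ is at most $J(w^0)+\e(\Sigma_1+\Sigma_2)+o(\e)$.
\end{lemma}

\begin{proof}
Take layers $\gamma_i:[0,L_i]\to U$ through $(\overline X_i,\overline Y_i)$ and a number $\vartheta>0$. Choose a smooth function $h>0$ on $\Delta_2$ with
\[
h(t_i)=\vartheta+\max_\tau\int_\tau^{L_i}G_i(\gamma_i),\qquad\int_{\Delta_2}h\nu\,dt\le\vartheta .
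\]
On $\Delta_2$, put $x=\e h$ and $u=u^0+\Theta(t,y,u^0,\e\dot h)\,\xi$, and solve the equation for $z$ with $z(t_1)=z^0(t_1)$. Then $y-y^0$ and $u-u^0$ are $O(\e)$, and $u$ is Lipschitz continuous uniformly in $\e$.

Continue $u$ from $t_i$ into the outer subarc as follows. First go along a segment to $u_i^\bd$. Then run $\gamma_i$ from its end to its start, with the time scale $\e(1+\sqrt\e)$. Then go along a segment to the current value of $u^0$, and follow $u^0$ afterwards. The segments have length $O(\e)$, so a time $O(\e^2)$ suffices for them. The speed bound holds because $\lambda(t,u)=\lambda(t_i,u)+O(\e)$ during the transition.

Solve the system outward from $t_1$ and $t_2$. Then $\|y-y^0\|+\|u-u^0\|_1=O(\e)$. At the time corresponding to $\gamma_i(\tau)$,
\[
x=\e\Bigl(h(t_i)-\int_\tau^{L_i}G_i(\gamma_i)\Bigr)+o(\e)\ge\e\vartheta+o(\e),
\]
and on the segments $x$ changes by $O(\e^2)$. Farther out, $x>0$ by \eqref{trans}. So for small $\e$ the process belongs to $\K_\delta$, with $s_i$ given by the splitting points of $\gamma_i$.

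Now apply \eqref{incr} with $\wt w=w^0$ and with the pair $(t_1,t_2)$ as $s$:
\[
J(w)-J(w^0)=\e\sum_i\Bigl(\int_0^{L_i}W_i^\out(\gamma_i)+a_ih(t_i)\Bigr)+\e\int_{\Delta_2}h\nu\,dt+o(\e).
\]
By \eqref{E}, this is at most $\e(E_1(\gamma_1)+E_2(\gamma_2)+C\vartheta)+o(\e)$. The layers and $\vartheta$ were arbitrary.
\end{proof}

\subsection{The Lower Estimate}

To use extended weak minimality, we must remove the large deviations of the control without violating the state constraint. We first do this for the coordinate $x$.

\begin{lemma}\label{l:flat}
Let $x\ge0$ be a Lipschitz function on $[s_1,s_2]$, let $S\subset[s_1,s_2]$ be measurable, and let $M_0=\int_S|\dot x|\,dt$. Then there is a Lipschitz function $\wt x\ge0$ such that
\[
0\le x-\wt x\le M_0,\qquad\|\dot x-\dot{\wt x}\|_1\le2M_0,
\]
$\dot{\wt x}(t)\in\{0,\dot x(t)\}$ a.e., and $\dot{\wt x}=0$ a.e. on $S$.
\end{lemma}

\begin{proof}
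Put
\[
R(t)=\int_{S\cap[s_1,t]}(\dot x)^+,\qquad K(t)=\max_{s_1\le\tau\le t}\bigl(R(\tau)-x(\tau)\bigr)^+,\qquad x_1=x-R+K .
\]
The functions $R$ and $K$ are nondecreasing and $0\le K\le R$. Hence $x_1\ge0$, $0\le x-x_1\le R(s_2)$ and $\|\dot x-\dot x_1\|_1\le2R(s_2)$. The function $K$ is locally constant where $x_1>0$, and $\dot x_1=0$ a.e. where $x_1=0$. Therefore $\dot x_1\in\{0,\dot x\}$ a.e., and $\dot x_1\le0$ a.e. on $S$. To obtain $\wt x$, apply the same construction to $x_1$ in reverse time.
\end{proof}

\begin{lemma}\label{l:lower}
Fix a set $\mathcal N$ as in Sec.~\ref{s:min}. Let $\rho>0$ be small enough, $\delta=\rho^4$, $(w,s)\in\K_\delta$ and $J(w)\le J(w^0)+\delta$. Put $S=\{t:d(t)>\rho\}$. Then there is $\wt w\in\mathcal N$ such that $\|y-\wt y\|\le C\int_Sd\,dt$, $\ \wt x\le x$ on $I_2$, $\ \dot{\wt x}=0$ a.e. on $S\cap I_2$, $\ |\wt u-u_j^0|\le C\rho$ a.e. on $I_j$, and
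\begin{equation}\label{lower}
J(w)-J(\wt w)\ge(1-C\rho)\int_SW(t,u)\,dt+\sum_ia_i\bigl(x(s_i)-\wt x(s_i)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $M=\int_Sd\,dt$. By \eqref{L1}, $M\le C\rho^2$. Since $g(y_2^0,u_2^0)=0$, we have $|\dot x|\le C(d+\delta)$ on $I_2$. Hence
\begin{equation}\label{xdot}
\int_{S\cap I_2}|\dot x|\,dt\le CM,\qquad\int_{I_2}|\dot x|\,dt\le C\rho^2 .
\end{equation}

\emph{Construction.} Let $\hat u=u$ outside $S$ and $\hat u=u_j^0$ on $S\cap I_j$. On $I_2$, take $\wt x$ from Lemma \ref{l:flat}, put
\[
\wt u=\hat u+\theta\xi,\qquad\theta=\Theta(t,\wt y,\hat u,\dot{\wt x}),
\]
and solve the equation for $\wt z$ with $\wt z(s_1)=z(s_1)$. On $I_1$ and $I_3$, put $\wt u=\hat u$ and solve the system outward from $s_1$ and $s_2$.

We have $\Theta(t,y,u,\dot x)=0$ on $I_2\setminus S$, and $\Theta(t,y_2^0,u_2^0,0)=0$ everywhere. Therefore
\begin{equation}\label{theta}
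\begin{aligned}
|\theta|&\le C\bigl(|y-\wt y|+|\dot x-\dot{\wt x}|\bigr)&&\mbox{on }I_2\setminus S,\\
|\theta|&\le C\bigl(|y-\wt y|+\delta\bigr)&&\mbox{on }I_2\cap S .
\end{aligned}
\end{equation}
Note that $\delta\le d$ on $S$, and $|\dot{\wt x}|\le|\dot x|\le C\rho$ on $I_2\setminus S$. By Gronwall's lemma, for small $\rho$ the solution stays in the domain of $\Theta$, exists on $[0,T]$, and satisfies
\[
\|y-\wt y\|+\|u-\wt u\|_1+\int_{I_2}|\theta|\,dt\le CM .
\]

It follows that $|\wt u-u_j^0|\le C\rho$ on $I_j$. In particular, $\wt u\in U$. By \eqref{trans}, $\wt x$ decreases on an interval of fixed length before $s_1$ and increases on one after $s_2$. Farther out it is close to $x^0>0$. Thus $\wt w$ is admissible. The piecewise linear map $\sigma$ with $\sigma(s_i)=t_i$ shows that $\wt w\in\mathcal N$.

\emph{Comparison of costs.} We use \eqref{incr}, in which now $|\mathcal R|\le C\rho^2M$. On $S$ we have $W(t,\wt u)\le C\rho^4$ by \eqref{theta}, so $\int_SW(t,\wt u)\,dt\le C\rho^3M$. On $(I_1\cup I_3)\setminus S$ the two controls coincide.

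On $I_2\setminus S$, both controls lie in a ball where $W_2(t,\cdot)$ is convex. By the choice of $\xi$,
\[
\partial_uW_2(t,\wt u)\,\xi=g_u(y_2^0,u_2^0)(\wt u-u_2^0)+O(\rho^2)=g(\wt y,\wt u)+O(\rho^2).
\]
Hence $W(t,\wt u)-W(t,u)\le\theta\,\dot{\wt x}+C\rho^2|\theta|$ there. Wherever $\dot{\wt x}\ne0$ we have $\dot{\wt x}=\dot x$, so $|\theta|\le CM$ by \eqref{theta}. In view of \eqref{xdot}, the integral of $W(t,\wt u)-W(t,u)$ over $I_2\setminus S$ is at most $C\rho^2M$.

Finally, $\nu(x-\wt x)\ge0$ on $I_2$. Collecting the terms, we get
\[
J(w)-J(\wt w)\ge\int_SW(t,u)\,dt+\sum_ia_i\bigl(x(s_i)-\wt x(s_i)\bigr)-C\rho^2M .
\]
Since $\rho M\le\int_Sd^2\,dt\le C\int_SW(t,u)\,dt$ by \eqref{coerc}, this gives \eqref{lower}.
\end{proof}

\section{Existence of Strong Minima in the Inertial Problem}\label{s:exist}

\begin{theorem}\label{t:exist}
Let the reference process $w^0$ be a well-posed extended weak minimum satisfying Assumption L. Suppose that, for a given rate function, there are stable channels of costs $\Sigma_1,\Sigma_2$ at the two junctions. Then $w^0$ is realizable with this rate function, and the strong minima $w_\e$ can be chosen so that
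\begin{equation}\label{expansion}
J(w_\e)=J(w^0)+\e(\Sigma_1+\Sigma_2)+o(\e).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: convergence.} Fix a small $\rho_0$ for which Lemma \ref{l:lower} holds with $C\rho_0\le1/2$, and put $\delta_0=\rho_0^4$. The elements of $\K_{\delta_0}$ admissible in problem A$_\e$ form a compact set, by the Arzel\`a--Ascoli theorem. For small $\e$ it is nonempty by Lemma \ref{l:upper}. Let $(w_\e,s^\e)$ minimize $J$ on it. Then
\begin{equation}\label{up}
J(w_\e)\le J(w^0)+\e(\Sigma_1+\Sigma_2)+o(\e).
\end{equation}

Apply Lemma \ref{l:lower} with $\rho_0$. Since $J(\wt w_\e)\ge J(w^0)$, we get $J(\wt w_\e)\to J(w^0)$ and $\int_SW\,dt\to0$. The second relation and \eqref{coerc} give $\|y_\e-\wt y_\e\|\to0$. By well-posedness, $\wt y_\e$ and hence $y_\e$ converge uniformly to $y^0$.

There is $k>0$, independent of $\rho_0$, such that $|\dot{\wt x}_\e|\ge k$ near the junctions outside $I_2$, and $|\dot x^0|\ge k$ near the junctions outside $\Delta_2$, with a constant sign on each side. On the other hand, $|\dot{\wt x}_\e|\le C\rho_0<k/2$ on $I_2$ if $\rho_0$ was taken small enough, and $\dot x^0=0$ on $\Delta_2$. So the convergence of $\wt x_\e$ to $x^0$ forces $s_i^\e\to t_i$.

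Thus $(w_\e,s^\e)\in\K_\delta$ for any $\delta>0$ once $\e$ is small. By \eqref{L1}, $w_\e\to w^0$. Moreover, Lemma \ref{l:lower} can now be used with any fixed $\rho\le\rho_0$.

\emph{Step 2: extraction of layers.} Fix a small $\rho$, and drop the index $\e$. Below, $o(1)$ refers to $\e\to0$ for this $\rho$. By \eqref{lower}, \eqref{up} and \eqref{coerc}, the set $S$ has measure at most $C\e/\rho^2$.

Let $s'$ be the last time in $I_1$ at which $|u-u_1^0|\le\rho$, and $s''$ the first time in $I_2$ at which $|u-u_2^0|\le\rho$. Almost all of the interval $\Lambda_1=[s',s'']$ lies in $S$, so its length is at most $C\e/\rho^2$. We claim that
\begin{equation}\label{xmin}
x(t)\ge\wt x(s_1)\qquad\mbox{on }\Lambda_1 .
\end{equation}
Indeed, on $[s_1,s'']$ the function $\wt x\le x$ is constant. On $[s',s_1]$ the function $x$ decreases, because $u\in\overline X_1$.

By \eqref{WW}, uniformly in $t\in\Lambda_1$,
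\[
\int_{s'}^tW_1^\out(u)+\int_t^{s''}W_1^\bd(u)=\int_{\Lambda_1}W+a_1\bigl(x(s_1)-x(t)\bigr)+o(\e).
\]
Stretch the time on $\Lambda_1$ by a factor $(1+o(1))/\e$, so that the speed of $u$ becomes at most $\lambda(t_1,u)$. Join the ends of this curve to $u_1^\out$ and $u_1^\bd$ by segments run at full speed. The segments have length at most $2\rho$. We obtain a layer $\gamma_1$ through $(\overline X_1,\overline Y_1)$. By \eqref{E} and \eqref{xmin},
\[
\e E_1(\gamma_1)\le\int_{\Lambda_1}W\,dt+a_1\bigl(x(s_1)-\wt x(s_1)\bigr)+C\rho\e+o(\e).
\]
Define $\Lambda_2$ and $\gamma_2$ in the same way in reverse time, and put $S'=S\setminus(\Lambda_1\cup\Lambda_2)$. Then \eqref{lower} gives
\[
\frac{J(w)-J(w^0)}\e\ge(1-C\rho)\Bigl(E_1(\gamma_1)+E_2(\gamma_2)+\frac1\e\int_{S'}W\,dt-C\rho-o(1)\Bigr).
\]
Since $E_i(\gamma_i)\ge\Sigma_i$ and $\rho$ is arbitrary, this and \eqref{up} prove \eqref{expansion}. They also show that, for small $\e$,
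\begin{equation}\label{tight}
E_i(\gamma_i)\le\Sigma_i+C\rho,\qquad\int_{S'}W\,dt\le C\rho\e .
\end{equation}

\emph{Step 3: the minimizer is interior.} The complement of $\Lambda_1\cup\Lambda_2$ consists of three intervals. On each of them $d$ has Lipschitz constant $C/\e$, and $d\le\rho$ at one end at least. If $d$ reaches a value $h>2\rho$ there, then $d\ge h/2$ during a time at least $\e h/C$. By \eqref{coerc} and \eqref{tight}, $h^3\le C\rho$. So, for small $\rho$, we have $d<r$ outside $\Lambda_1\cup\Lambda_2$.

For small $\rho$, stability and \eqref{tight} also imply that $\gamma_i$ passes through the open pair $(X_i,Y_i)$. Its splitting point is not on an added segment. Indeed, $u_i^\bd\notin\overline X_i$ because $G_i(u_i^\bd)=0$, and $u_i^\out\notin\overline Y_i$ because $W_i^\bd(u_i^\out)\le0$. So the splitting point corresponds to a time in $\Lambda_i$, which we take as a new $s_i$.

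With these new times, the graph of $u_\e$ over each closed interval $I_j$ is a compact subset of the open set $\mathcal O_j$. Also $\|y_\e-y^0\|<\delta_0$ and $|s_i-t_i|<\delta_0$. Hence every admissible process of problem A$_\e$ that is uniformly close to $w_\e$ belongs to $\K_{\delta_0}$ with the same $s$. Thus $w_\e$ is a strong minimum.
\end{proof}

\section{On the Atoms of Measure in the Inertial Problem}

Let extremals $w_k$ of problems A$_{\e_k}$, $\e_k\to0$, converge to $w^0$. By the proof of Theorem \ref{t:limit} and Lemma \ref{l:unique}, one can take $\alpha_{0k}=1$ for large $k$. Then $\mu_k\to\mu$ weakly and $c_k\to c$ uniformly, along the whole sequence. Weak convergence would allow an atom of $\mu$ to come from a concentrating density. For a scalar control this does not happen.

\begin{lemma}\label{l:atoms}
Let $m=1$ and let Assumption G hold. If $a_1>0$, then the first zero $\tau_k$ of $x_k$ tends to $t_1$, and $\mu_k(\{\tau_k\})\to a_1$. If $a_2>0$, the same is true of the last zero, with $t_2$ and $a_2$.
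\end{lemma}

\begin{proof}
By time reversal, it suffices to treat $t_1$. Changing the sign of $u$ if necessary, assume that $G_1'(u_1^\bd)>0$. Since $x^0>0$ before $t_1$ and $\mu_k$ has mass near $t_1$, we have $\tau_k\to t_1$. The function $x_k\ge0$ is continuously differentiable, so $\dot x_k(\tau_k)=0$. By Assumption G, $u_k(\tau_k)\to u_1^\bd$.

Weak convergence gives $\limsup\mu_k(\{\tau_k\})\le a_1$. Suppose that $\mu_k(\{\tau_k\})\to a'<a_1$ along a subsequence. Then $\psi_k(\tau_k+0)\to\bar\psi=\psi_1^\bd+(a_1-a')e$. At the point $(\bar\psi,y^0(t_1),u_1^\bd)$ we have
\[
H=c,\qquad H_u=(a_1-a')\,G_1'(u_1^\bd)>0 .
\]
Recall that $q_k=c_k-H$ and that $\eta_k=0$ while $u_k\in\operatorname{int}U$. By \eqref{adjp} and \eqref{maxp}, there is $b>0$ such that, for large $k$ and as long as $(\psi_k,y_k,u_k)$ stays in a small fixed neighborhood of this point,
\[
\dot p_k\le-b,\qquad b/\e_k\le\ddot x_k\operatorname{sign}p_k\le C/\e_k\qquad\mbox{a.e.}
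\]
Also $q_k(\tau_k)\to0$, that is, $p_k(\tau_k)=o(\e_k)$.

If $p_k(\tau_k)\le0$, then $\ddot x_k<0$ just after $\tau_k$, and $x_k$ becomes negative. So $p_k(\tau_k)>0$. Then $x_k$ is strictly convex and positive until $p_k$ vanishes. This takes a time $o(\e_k)$, after which $x_k=o(\e_k)$ and $\dot x_k=o(1)$. From then on $\ddot x_k\le-b/\e_k$, so within a further time $o(\e_k)$ the function $x_k$ reaches zero with a negative derivative.

During both stages $x_k>0$, so the measure does not act, and $(\psi_k,y_k,u_k)$ changes by $o(1)$. Hence it does stay in the chosen neighborhood. We have reached a contradiction with $x_k\ge0$.
\end{proof}

\section{The Final Result}

Lemmas \ref{l:nec}, \ref{l:scalar}, \ref{l:vector}, \ref{l:atoms} and Theorem \ref{t:exist} together give the following statement. In part (b), one takes any rate function whose values at $t_1$ and $t_2$ are those provided by Lemma \ref{l:vector}.

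\begin{theorem}\label{t:final}
Let a process $w^0$ of the type described in Sec.~\ref{s:ref} be a well-posed extended weak minimum in problem A, and let Assumption L hold.
\begin{enumerate}[(a)]
\item Let Assumption G hold and let the entropy condition fail at one of the junctions. Then, for any rate function, there is $\delta>0$ such that problems A$_\e$ with $\e<\delta$ have no extremals with $\|y-y^0\|+\|u-u^0\|_1<\delta$. In particular, $w^0$ is not realizable.

\item If the entropy condition holds strictly at both junctions, then $w^0$ is realizable with some rate function.

\item If it holds strictly at both junctions and $m=1$, then $w^0$ is realizable with every rate function, by strong minima $w_\e$ such that
\[
J(w_\e)=J(w^0)+\e\sum_{i=1}^2\Bigl|\int_{u_i^\out}^{u_i^\bd}\frac{c-H(\psi_i^\out,y^0(t_i),u)}{\lambda(t_i,u)}\,du\Bigr|+o(\e).
\]

\item In case (c), let Assumption G hold as well. Then each nonzero atom of $\mu$ is the limit of the atom of the multiplier of $w_\e$ (taken with $\alpha_0=1$) at its first or last contact time, respectively.
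\end{enumerate}
\end{theorem}

\begin{remark}
Let $m=1$, let Assumption G hold, and suppose that $W_i^\out$ has no multiple zeros strictly between $u_i^\out$ and $u_i^\bd$. Then the two forms of the entropy condition coincide. So, under the hypotheses of the theorem, $w^0$ is realizable \emph{if and only if}, at both junctions, $H(\psi_i^\out,y^0(t_i),u)\le c$ for all $u$ between the two values of the control.
\end{remark}

\begin{remark}
The theorem does not decide the borderline case in which the entropy condition holds, but not strictly. For $m\ge2$ and a prescribed rate function, we have the necessary condition of Lemma \ref{l:nec} and the sufficient condition of Theorem \ref{t:exist}, but not a criterion.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{An Example Where the Atoms Are Realized}\label{s:ex1}

We take the example of \cite[Sec.~10.2]{DS} with the parameter $1/2$, and add quadratic terms that single out one trajectory:
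\begin{gather*}
\dot z=f(u)=\tfrac34u^4-\tfrac14u^2,\qquad\dot x=u,\qquad|u|\le1,\qquad x\ge0,\qquad T=3,\\
J=z(0)-z(3)+\tfrac12\bigl(x(0)+x(3)\bigr)+J_2\to\min,
\end{gather*}
where $J_2=z(0)^2+(x(0)-1)^2+(x(3)-1)^2$. Let $u^0=-1,\,0,\,1$ on $[0,1]$, $[1,2]$, $[2,3]$, with $z^0(0)=0$ and $x^0(0)=1$. The multipliers are $\psi_z=1$ and $\psi_x=\frac12,\,0,\,-\frac12$ on the three intervals. Thus $c=0$, $\nu=0$ and $a_1=a_2=\frac12$.

For $v\in[0,1]$ put
\[
P(v)=\tfrac12v-f(v)=\tfrac14v(1-v)(3v^2+3v+2).
\]
Let $\e_0=1/8$, $w\in\mathcal N$ and $s_i=\sigma^{-1}(i)$. Then
\[
J(w)=J_2+\tfrac12\bigl(x(s_1)+x(s_2)\bigr)+\int_{I_1\cup I_3}P(|u|)\,dt+\int_{I_2}\tfrac14u^2(1-3u^2)\,dt .
\]
All the terms are non-negative, and they vanish at $w^0$. If they tend to zero, then $y(0)\to y^0(0)$, $s_i\to i$ and $u\to u^0$ in $L^1$. So $w^0$ is a well-posed extended weak minimum. The maximum principle in a thin tube around $u^0$, invoked in \cite{DS2}, does not exclude its atoms, because such a tube does not allow one to compare the two values of the control at a jump.

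Assumptions L and G hold, and the entropy condition holds strictly, since $P>0$ on $(0,1)$. As $\int_0^1P\,dv=11/60$, for $\lambda\equiv1$ there are strong minima $w_\e\to w^0$ with $J(w_\e)=\frac{11}{30}\e+o(\e)$. Their measures have two atoms tending to $\frac12$. Yet $w^0$ violates the maximum condition on the whole boundary subarc, where $H$ equals $\frac12>c$ at $u=\pm1$.

\subsection{An Example Where Any Inertia Destroys the Minimum}\label{s:ex2}

Replace $f$ by $f+b$, where $b$ is a smooth function with support in $(-\frac34,-\frac14)$ and $0\le b\le b(-\frac12)=\frac12$. The set $\mathcal N$, the cost on it and the multipliers do not change. But now $W_1^\out(-\frac12)=\frac{17}{64}-\frac12<0$. By Theorem \ref{t:final}(a), for any rate function and small $\e$ there is no extremal near $w^0$. Thus the entropy condition does not follow from extended weak minimality.

\subsection{An Example Where the Rate Function Matters}

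Add a second control to the last problem. Let $u=(v,\zeta)\in[-1,1]^2$ and
\[
\dot z=f(v)+b(v)-\zeta^2,\qquad\dot x=v,
\]
with the same cost and $\zeta^0=0$. This adds $\int\zeta^2dt$ to $J$, so $w^0$ is still a well-posed extended weak minimum satisfying Assumptions L and G.

Now the entropy condition holds strictly. At $t_1$, take the graph of a smooth function $\zeta(v)\in[0,1]$ that vanishes at $v=-1$ and $v=0$ and equals $1$ on the support of $b$. At $t_2$, take the straight segment. So $w^0$ is realizable with some rate function.

However, it is not realizable with $\lambda\equiv1$. Suppose that extremals $w_k$ converge to $w^0$ as $\e_k\to0$. For large $k$ we may take $\alpha_{0k}=1$, and then $\psi_z\equiv1$. Inequality \eqref{test} with $\bar u=(v_k,0)$ gives
\[
\int_0^3p_\zeta\,\dot\zeta_k\,dt\le-2\int_0^3\zeta_k^2\,dt .
\]
The left hand side is non-negative, because $\dot u_k$ has the direction of $p$ wherever $p\ne0$. Hence $\zeta_k\equiv0$. Then the set $Z$ in the proof of Theorem \ref{t:limit}, taken at $t_1$, contains the point $(-\frac12,0)$. At that point both $W_1^\out$ and $W_1^\bd$ are negative, a contradiction.

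\section{Conclusions}

We have compared a problem with a state constraint and free endpoints with its inertial versions, in which the control has a large but finite speed. Limits of inertial extremals satisfy the stationarity conditions for extended weak minimality, together with a connectedness condition at the jumps of the control. Under Assumption G, at a nontangential junction, this yields an entropy condition of Oleinik's type.

For a well-posed extended weak minimum with one boundary subarc that satisfies Assumption L, the strict entropy condition is sufficient for approximation by strong minima. This holds for every rate function if the control is scalar, and for a suitable one otherwise. In the scalar case, under Assumption G, the atoms that the maximum principle forbids for the constraint of order one are limits of the atoms that it allows for the constraint of order two.

\begin{thebibliography}{99}

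\bibitem{DM65} Dubovitskii, A.Ya., Milyutin, A.A.: Extremum problems in the presence of restrictions. USSR Comput. Math. and Math. Phys. 5(3), 1--80 (1965)

\bibitem{HSV} Hartl, R.F., Sethi, S.P., Vickson, R.G.: A survey of the maximum principles for optimal control problems with state constraints. SIAM Review 37(2), 181--218 (1995)

\bibitem{M77} Maurer, H.: On optimal control problems with bounded state variables and control appearing linearly. SIAM J. Control Optim. 15(3), 345--362 (1977)

\bibitem{DS} Dmitruk, A., Samylovskiy, I.: On the relation between two approaches to necessary optimality conditions in problems with state constraints. J. Optim. Theory Appl. 173(2), 391--420 (2017); arXiv:1705.03930

\bibitem{Kar} Karamzin, D.: Comments on paper ``On the relation between two approaches to necessary optimality conditions in problems with state constraints''. J. Optim. Theory Appl. 179(1), 358--362 (2018)

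\bibitem{DS2} Dmitruk, A., Samylovskiy, I.: Reply to comments on our paper ``On the relation between two approaches to necessary optimality conditions in problems with state constraints''. arXiv:1905.08553 (2019)

\bibitem{CGS} Carr, J., Gurtin, M.E., Slemrod, M.: Structured phase transitions on a finite interval. Arch. Rational Mech. Anal. 86, 317--351 (1984)

\bibitem{Mod} Modica, L.: The gradient theory of phase transitions and the minimal interface criterion. Arch. Rational Mech. Anal. 98, 123--142 (1987)

\bibitem{FT} Fonseca, I., Tartar, L.: The gradient theory of phase transitions for systems with two potential wells. Proc. Roy. Soc. Edinburgh Sect. A 111, 89--102 (1989)

\bibitem{KS} Kohn, R.V., Sternberg, P.: Local minimisers and singular perturbations. Proc. Roy. Soc. Edinburgh Sect. A 111, 69--84 (1989)

\bibitem{DZ} Dontchev, A.L., Zolezzi, T.: Well-Posed Optimization Problems. Lecture Notes in Mathematics 1543, Springer, Berlin (1993)

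\bibitem{MO} Milyutin, A.A., Osmolovskii, N.P.: Calculus of Variations and Optimal Control. American Mathematical Society, Providence (1998)

\bibitem{BDP} Bonnans, J.F., Dupuis, X., Pfeiffer, L.: Second-order sufficient conditions for strong solutions to optimal control problems. ESAIM Control Optim. Calc. Var. 20(3), 704--724 (2014)

\bibitem{Sk} Skorokhod, A.V.: Stochastic equations for diffusion processes in a bounded region. Theory Probab. Appl. 6(3), 264--274 (1961)

\bibitem{V} Vinter, R.: Optimal Control. Birkh\"auser, Boston (2000)

\bibitem{Pont} Pontryagin, L.S., Boltyanskii, V.G., Gamkrelidze, R.V., Mishchenko, E.F.: The Mathematical Theory of Optimal Processes. Wiley, New York (1962)

\bibitem{Ol} Oleinik, O.A.: Uniqueness and stability of the generalized solution of the Cauchy problem for a quasi-linear equation (in Russian). Uspekhi Mat. Nauk 14(2), 165--170 (1959)

\end{thebibliography}
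\end{document}
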